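# Time-invariant prefix-free coding for MIMO LQG control with overhead set by the Kalman smoother

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LQG control of a fully observed $m$-dimensional plant with nondegenerate Gaussian noise, when all feedback packets come from one fixed prefix-free code. Cuvelier, Tanaka and Heath attain the directed information bound $\mathcal R(\gamma)$ with an overhead of about $2+1.255m$ bits per step. We attain it with overhead at most $\frac12\log_2(1+\min\{V,\mathcal R(\gamma)-\mathcal R_0\})+10$. Here $\mathcal R_0$ is the rate needed for stabilization alone, and $V\le m$ is an explicit error variance of the Kalman smoother. The architecture is time-invariant given a shared dither, and a periodic version needs no dither. For detectable plants we also prove a converse. It shows that the optimal overhead is $\frac12\log_2(1+V)+O(1)$ whenever the plant is uniformly expanding in the metric of its noise, uniformly in the dimension, the cost weights and the cost level.

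## I. Introduction

A sensor observes a linear Gaussian plant and sends one binary packet per sampling period to a controller. We ask how short the packets can be on average if the LQG cost must not exceed $\gamma$. The packets must obey a time-invariant (TI) prefix constraint, so that anyone listening to the link can find their ends from one fixed list.

Directed information gives a lower bound $\mathcal R(\gamma)$ on the bitrate. The main theorem of Cuvelier, Tanaka and Heath [1] achieves

$$\mathcal R(\gamma)+2+m\left(1+\tfrac12\log_2\tfrac{2\pi e}{12}\right)$$

under the TI constraint. Other schemes, reviewed below, have logarithmic overhead. Each pays at every step the full overhead of quantizing one innovation in isolation.

Part of that overhead can be recovered. A packet tells the controller slightly more than the Gaussian measurement it represents, and this surplus helps to predict later packets. We build an architecture that uses the surplus while keeping a single fixed prefix code. Its overhead is at most

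$$\tfrac12\log_2\big(1+\min\{V,\ \mathcal R(\gamma)-\mathcal R_0\}\big)+10$$

bits (Theorem 4). In particular, the overhead is bounded whenever $\mathcal R(\gamma)-\mathcal R_0$ is, however large the dimension and the total rate are.

We also prove a lower bound on the overhead of every policy for every detectable plant (Theorem 9). It matches the upper bound within a constant for two classes of plants (Corollary 12).

### A. Related Work

The directed information bound goes back to [3], and it was reduced to a log-determinant program in [4]. Dithered scalar quantizers approach it with overhead linear in the dimension [5], and [1], [2] make their codes time-invariant. Lattice coverings give overhead $O(\log m)$ at high resolution [6]. The role of $\mathcal R_0$ in stabilization is due to [7].

Atay, Chandrasekaran and Kostina [8] apply the strong functional representation lemma [9] at each step. As the horizon grows, their overhead is $\log_2(\mathcal R(\gamma)+3.4)+2$, with history-dependent codes. Half-logarithmic overheads for memoryless channel simulation appear in [12], [13]. One-shot rates are characterized within constants in [11], [14].

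The strongest comparison we know comes from Li [11, Cor. 9]. Applied to each innovation, his bound gives overhead $\frac12\log_2(1+V_0)+O(1)$ with dither-dependent codes, where $V_0$ is an error variance of the Kalman *filter*. Our $V$ is the corresponding variance of the *smoother*. Always $V\le V_0$, and Section V exhibits plants with $V\le1$ and $V_0\ge 3m/4$.

We borrow several tools. The quantizer and its rank estimate are the Poisson functional representation of [9], [10]. Bounding the entropy of the selected arrival time by a conditional variance follows [11]. Auxiliary observations and posterior replicas are familiar devices in Bayesian inference (see, e.g., [16]), and Lemma 10 is Kane's surface area argument [15]. The contributions here are the recovery of overhead across time under a fixed code, and the closed-loop converse.

### B. Notation

We write $x^t=(x_0,\dots,x_t)$ and $\|x\|_M^2=x^{\mathrm T}Mx$. The Gaussian density is $N(\cdot\,;\mu,\Sigma)$, and $\phi$ is the standard one. The length of a word $a$ is $\ell(a)$. Entropy $H$, differential entropy $h$ and mutual information $I$ are in nats. Lengths and calligraphic rates are in bits.

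## II. System Model and Problem Formulation

We use the model of [1]. The plant is $x_{t+1}=Ax_t+Bu_t+w_t$ on $\mathbb R^m$. The $w_t\sim\mathcal N(0,W)$ are IID with $W\succ0$, and $x_0\sim\mathcal N(0,X_0)$ is independent of them.

The encoder and controller share an independent IID dither $d_t$. In [1] it is uniform on a cube. Measurable functions of it can have any law on a standard Borel space, so we may choose its law. The encoder selects $a_t\in\{0,1\}^*$ from $(x^t,a^{t-1},d^t)$, and the controller selects $u_t$ from $(a^t,u^{t-1},d^t)$. Both may randomize.

The TI prefix constraint requires that the words used at all times together form a prefix-free set. Fix $Q\succeq0$ and $\Phi\succ0$. Let $\mathcal L(\gamma)$ be the infimum of $\limsup_T\frac1T\sum_{t<T}\mathbb E\ell(a_t)$ over such policies, subject to

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[\|x_{t+1}\|_Q^2+\|u_t\|_\Phi^2\big]\le\gamma .$$

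As in [1], we assume that the control Riccati equation has a stabilizing solution $S\succeq0$. Put $K=-(B^{\mathrm T}SB+\Phi)^{-1}B^{\mathrm T}SA$ and $\Theta=K^{\mathrm T}(B^{\mathrm T}SB+\Phi)K$. Completing squares gives

$$\begin{aligned}\sum_{t=0}^T\mathbb E\big[\|x_t\|_Q^2+\|u_t\|_\Phi^2\big]={}&\mathbb E\|x_0\|_S^2-\mathbb E\|x_{T+1}\|_S^2+(T+1)\operatorname{Tr}WS\\&+\sum_{t=0}^T\mathbb E\|u_t-Kx_t\|^2_{B^{\mathrm T}SB+\Phi}.\end{aligned}\tag{1}$$

Throughout, $D=\gamma-\operatorname{Tr}WS>0$. Let $f(\Sigma)=\frac12\ln\det(A\Sigma A^{\mathrm T}+W)-\frac12\ln\det\Sigma$. After its auxiliary variable is eliminated, the program of [1], [4] reads

$$R:=\mathcal R(\gamma)\ln2=\min\{f(\Sigma):\ 0\prec\Sigma\preceq A\Sigma A^{\mathrm T}+W,\ \operatorname{Tr}\Theta\Sigma\le D\}.\tag{2}$$

The minimum is attained. Indeed, $f$ diverges at singular matrices, and a recession direction $X\succeq0$ of the feasible set satisfies $KX=0$. Hence $X\preceq(A+BK)X(A+BK)^{\mathrm T}$, which forces $X=0$.

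Fix a minimizer $P$ and define

$$P_+=APA^{\mathrm T}+W,\qquad \Lambda=P^{-1}-P_+^{-1}=C^{\mathrm T}C,$$

where $C\in\mathbb R^{r\times m}$ and $r=\operatorname{rank}\Lambda$. If $r=0$ no communication is needed, so assume $r\ge1$. Let $\mathcal R_0=\sum_i\log_2\max\{1,|\lambda_i(A)|\}$. With $z=e^{\mathrm i\omega}$, let

$$V=\frac1{2\pi}\int_0^{2\pi}\operatorname{Tr}\Big[\Lambda\big(\Lambda+(zI-A)^*W^{-1}(zI-A)\big)^{-1}\Big]\,d\omega.\tag{3}$$

## III. Achievability Architecture

The architecture reproduces the Gaussian test channel

$$y_t=Ce_t+v_t,\qquad e_{t+1}=A(e_t-Jy_t)+w_t,\qquad J=PC^{\mathrm T},\tag{4}$$

where the $v_t\sim\mathcal N(0,I_r)$ are IID. Let $F=A(I-JC)$. Since $(I-JC)P_+(I-JC)^{\mathrm T}+JJ^{\mathrm T}=P$, we have $P_+\succeq FP_+F^{\mathrm T}+W$. So $F$ is stable, $\operatorname{Cov}(e_t)\to P_+$, and $\operatorname{Cov}(e_t-Jy_t)\to P$.

We call (4) *stationary* when $e_0\sim\mathcal N(0,P_+)$. The $y_t$ are then Kalman innovations. They are IID with density $q=N(\cdot\,;0,\Sigma_y)$, where $\Sigma_y=I+CP_+C^{\mathrm T}$ and $\ln\det\Sigma_y=2R$.

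**Lemma 1.** In the stationary channel, $V_k=\operatorname{Tr}\operatorname{Cov}(v_0\mid y^k)$ decreases from $V_0=\operatorname{Tr}\Lambda P=r-\operatorname{Tr}\Sigma_y^{-1}$ to $V$. Moreover, $V\le2\ln2\,(\mathcal R(\gamma)-\mathcal R_0)$.

*Proof:* The transfer function from $v$ to $y$ is $\Psi(z)=I-C(zI-F)^{-1}AJ=\sum_{j\ge0}\Psi_jz^{-j}$. Since $y$ is white, $V_k=r-\sum_{j\le k}\operatorname{Tr}\Psi_j^{\mathrm T}\Sigma_y^{-1}\Psi_j$. Also $\operatorname{Cov}(v_0\mid y_0)=CPC^{\mathrm T}$. By Parseval's identity,

$$\lim_kV_k=\frac1{2\pi}\int\operatorname{Tr}(I-\Psi^*\Sigma_y^{-1}\Psi)\,d\omega .$$

The transfer function from $w$ to $y$ is $\Psi G$, where $G=C(zI-A)^{-1}$. Thus $\Sigma_y=\Psi(I+GWG^*)\Psi^*$ almost everywhere on the unit circle. The integrand is therefore $\operatorname{Tr}[I-(I+GWG^*)^{-1}]$, which equals that of (3) by the matrix inversion lemma.

Finally, $\det\Psi=\det(zI-A)/\det(zI-F)$. The inequality $1-x\le-\ln x$ and Jensen's formula give

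$$V\le\ln\det\Sigma_y-\frac1{2\pi}\int\ln|\det\Psi|^2\,d\omega=2R-2\mathcal R_0\ln2.\qquad\square$$

The architecture has three parts.

*Quantizer and controller.* The dither $d_t$ is a Poisson process of points $(y,\tau)\in\mathbb R^r\times(0,\infty)$ with Lebesgue intensity. Both ends hold a prediction $\bar x_t$, with $\bar x_0=0$. The encoder forms $e_t=x_t-\bar x_t$ and selects the point $(y_t,\tau_t)$ that minimizes $\tau/\phi(y-Ce_t)$. Once this point is decoded,

$$u_t=K(\bar x_t+Jy_t),\qquad \bar x_{t+1}=A(\bar x_t+Jy_t)+Bu_t .$$

Write $v_t=y_t-Ce_t$ and $\theta_t=\tau_t/\phi(v_t)$, and set

$$s_t=\ln\tau_t=\ln\theta_t-\tfrac12\|v_t\|^2-\tfrac r2\ln2\pi.\tag{5}$$

*Ranking.* Both ends keep the previous $k$ pairs $(y_j,s_j)$ in a shift register $b_t$, initially filled with zeros. They sort the points of $d_t$ by increasing $\tau/p(y|b_t)$. Here $p$ is a fixed positive conditional density, specified below. Let $n_t$ be the rank of the selected point.

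*Prefix code.* Put $\sigma=1+\sqrt{V_0}$. The function $\rho(u)=(2\sigma u)^{-1}e^{-|\ln u-R|/\sigma}$ is a nonincreasing density on $(0,\infty)$, so $\sum_{n\ge1}\rho(n)\le1$. Fix a prefix-free code for the positive integers with lengths $\lceil-\log_2\rho(n)\rceil$, and let $a_t$ be the word for $n_t$. Then

$$\ell(a_t)\ln2\le\ln n_t+\frac{|\ln n_t-R|}{\sigma}+\ln4\sigma.\tag{6}$$

**Lemma 2.** For every $k$ and $p$, the following hold.

1. The controller recovers $(y_t,\tau_t)$ almost surely, and the TI prefix constraint is met.
2. The variables $v_t\sim\mathcal N(0,I)$ and $\theta_t\sim\mathrm{Exp}(1)$, $t\ge0$, are mutually independent and independent of $(x_0,\{w_t\})$. The control cost is at most $\gamma$.
3. $\mathbb E[n_t\mid e_t,b_t,y_t]\le1+\phi(v_t)/p(y_t|b_t)$.

*Proof:* Condition on $x_0$, $\{w_j\}$ and $d^{t-1}$. The sorting keys form a unit-rate Poisson process, so the rank identifies the point. The code is fixed, which gives the first claim.

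The values $\tau/\phi(y-Ce_t)$ also form a unit-rate Poisson process, with IID standard Gaussian marks $y-Ce_t$. Its first arrival is $\theta_t$, with mark $v_t$. This proves the independence statement. Hence (4) holds, and (1) bounds the cost by $\operatorname{Tr}WS+\operatorname{Tr}\Theta P\le\gamma$.

Given the selected point, the other points form a Poisson process with intensity at most Lebesgue measure. The expected number ranked before it is thus at most $\tau_t/p(y_t|b_t)$. Averaging over $\theta_t$ gives the third claim. $\square$

The selected points do not depend on $p$. We may therefore define, in the stationary channel,

$$I_k=I(y_k;y^{k-1},s^{k-1}),\qquad p(y|b)=0.9\,p_k(y|b)+0.1\,q(y),$$

where $p_k$ is the conditional density of $y_k$ given $(y^{k-1},s^{k-1})$. The innovations are independent of one another, but they become predictable once the $s_j$ are known. The next lemma, proved in Section IV, says by how much.

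**Lemma 3.** The sequence $I_k$ converges, and $\lim_kI_k\ge\ln\sigma-\frac12\ln(V+\pi^2/6)-3.26$.

**Theorem 4.** Under the assumptions of Section II, there is a finite $k$ for which this time-invariant architecture meets the TI prefix constraint, has control cost at most $\gamma$, and satisfies

$$\lim_{t\to\infty}\mathbb E\ell(a_t)\le\mathcal R(\gamma)+\tfrac12\log_2\big(1+\min\{V,\ \mathcal R(\gamma)-\mathcal R_0\}\big)+10.\tag{7}$$

The same limit is also at most $\mathcal R(\gamma)+\log_2(1+\sqrt{V_0})+4.5$.

*Proof:* First consider the stationary channel at a time $t\ge k$, and drop time indices. Let

$$\iota=\ln\frac{\phi(v)}{q(y)},\qquad X=\ln n-\iota,\qquad \bar I=\mathbb E\ln\frac{p(y|b)}{q(y)}.$$

Since $\iota=R+\frac12(\|y\|_{\Sigma_y^{-1}}^2-\|v\|^2)$, its mean is $R$ and its variance is $r-\operatorname{Tr}\Sigma_y^{-1}=V_0$.

Given $(e,b)$, both $p(y|b)/\phi(v)$ and $q(y)/\phi(v)$ have mean one. Lemma 2 thus gives $\mathbb E[n\,p(y|b)/\phi(v)]\le2$. By Jensen's inequality, $\mathbb EX\le\ln2-\bar I$. Lemma 2 and the inequality between harmonic and arithmetic means also give

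$$\mathbb Ee^X\le1+\mathbb E\int\frac{p_kq}{0.9p_k+0.1q}\,dy\le1+\mathbb E\int(0.9q+0.1p_k)\,dy=2.$$

Since $X^+\le e^{X-1}$, it follows that $\mathbb EX^+\le2/e$.

Insert $|\ln n-R|\le|\iota-R|+2X^+-X$ into (6). This yields

$$\begin{aligned}\mathbb E\ell(a)\ln2&\le R+\frac{\sqrt{V_0}+4/e}{\sigma}+\Big(1-\frac1\sigma\Big)(\ln2-\bar I)+\ln4\sigma\\&\le R+\ln\sigma-\Big(1-\frac1\sigma\Big)\bar I+1+3\ln2,\end{aligned}\tag{8}$$

where we used $4/e-\ln2<1$. Concavity of the logarithm gives $\bar I\ge0.9I_k\ge0$, which proves the second bound.

We also have $\bar I\ge I_k+\ln0.9$. Put $\beta=\frac12\ln(V+\pi^2/6)+3.45$, so that $\beta>3.69$. By Lemma 3, $\bar I\ge(\ln\sigma-\beta)^+$ for large $k$. Then

$$\ln\sigma-\Big(1-\frac1\sigma\Big)\bar I\le\beta+\frac{(\ln\sigma-\beta)^+}{\sigma}\le\beta+e^{-1-\beta}<\beta+0.01.$$

Substituting in (8) and converting to bits gives

$$\mathbb E\ell(a)\le\mathcal R(\gamma)+\tfrac12\log_2(V+\pi^2/6)+9.44.\tag{9}$$

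By Lemma 1 and $2\ln2<\pi^2/6$, we have $V+\pi^2/6\le\frac{\pi^2}6(1+\min\{V,\mathcal R(\gamma)-\mathcal R_0\})$. This proves (7) in the stationary case, with $9.8$ in place of $10$.

Now let $X_0$ be arbitrary. For $t\ge k$, the word $a_t$ is a fixed function of $e_{t-k}$ and of the independent noises and dithers from time $t-k$ to $t$. The law of $e_{t-k}$ tends to $\mathcal N(0,P_+)$ in total variation. Since $p\ge0.1q$, Lemma 2 gives $\mathbb Ee^X\le11$ at every time. Also, $\iota$ has uniformly bounded second moment. By (6) the lengths are uniformly integrable, so $\mathbb E\ell(a_t)$ tends to its stationary value. $\square$

The dither can be traded for a counter by fixing finitely many of its realizations, in the spirit of [8], [9].

**Corollary 5.** The time-average bitrate can be kept below the right side of (7), with cost at most $\gamma$, by a deterministic periodic encoder and controller that use one fixed prefix-free code and no dither.

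*Proof:* Bound (9), with $f(P)/\ln2$ in place of $\mathcal R(\gamma)$, holds for any feasible $P$. Multiplying $P$ by a factor slightly below one preserves feasibility. By dominated convergence in (3), it changes (9) by arbitrarily little. We may thus assume that the rate and cost targets are met strictly.

Run the architecture for $T$ steps from a zero register and $e_0\sim\mathcal N(0,(1+\epsilon)W)$. Let

$$Z=\Big(\sum_{t<T}\ell(a_t),\ \sum_{t<T}\|e_t-Jy_t\|_\Theta^2,\ \|e_T\|^2\Big).$$

The coordinates of $\mathbb EZ/T$ tend to the stationary length, $\operatorname{Tr}\Theta P$, and $0$. By the strong law of large numbers, there is a finite list of dither blocks over which $\mathbb E[Z\mid d^{T-1}]$ averages to within $1$ of $\mathbb EZ$.

Cycle through this list, inserting one extra step before each block. In that step, round $e_t$ to $\Delta\mathbb Z^m$, use the lattice point in place of $Jy_t$, and clear the register. Send the point's rank in order of norm, using the same integer code.

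The next prediction error is $w_t+A\varrho$, where $\|\varrho\|\le\Delta\sqrt m$. Its density given the past is at most

$$(1+\epsilon)^{m/2}\exp\big(\|A\varrho\|_{W^{-1}}^2/(2\epsilon)\big)\,N(\cdot\,;0,(1+\epsilon)W).$$

Choose $\Delta$, independently of $T$, so that the prefactor is at most $(1+\epsilon)^m$. The expectation of $Z$ in each block then grows by at most that factor. The extra step has bounded error and expected length $O(1+\mathbb E\|e_t\|^2)$, which is $o(T)$ on average over a cycle. Take $\epsilon$ small, then $T$ large, and apply (1). $\square$

## IV. Proof of Lemma 3

We work in the stationary channel. The idea is to compare the uncertainty of $s_t$ when it is produced with its uncertainty after all later measurements are known.

Let $\tilde x_0=e_0$, $\tilde x_{t+1}=A\tilde x_t+w_t$ and $o_t=C\tilde x_t+v_t$. Then $o_t-y_t$ is linear in $y^{t-1}$, so $o^t$ and $y^t$ determine each other. Since the $y_t$ are independent, $I_t=I(o_t;s^{t-1}\mid o^{t-1})$. The chain rule gives

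$$\sum_{t=0}^TI(o_t;s^{t-1}\mid o^{t-1})=\sum_{t=0}^Th(s_t\mid o^t,s^{t-1})-h(s^T\mid o^T).\tag{10}$$

All terms are finite by (5). We use the standard values $\operatorname{Var}(\ln\theta_t)=\pi^2/6$ and $h(\ln\theta_t)=1.577\ldots>\frac12\ln2\pi e$.

**Lemma 6.** For $t\le T$, we have $h(s_t\mid o^T)\le\frac12\ln\big(2\pi e(V_{T-t}+\pi^2/6)\big)$.

*Proof:* Given $o^T$, the vector $v_t$ is $\mathcal N(\hat v,M)$, where $\operatorname{Cov}(\hat v)=I-M$. Since $y^{t-1}$ is independent of $(v_t,y_t,\dots,y_T)$, stationarity gives $\operatorname{Tr}M=V_{T-t}$. Hence

$$\mathbb E\operatorname{Var}\big(\tfrac12\|v_t\|^2\mid o^T\big)=\operatorname{Tr}M(I-M)+\tfrac12\operatorname{Tr}M^2\le V_{T-t}.$$

Now apply (5), the Gaussian maximum entropy bound and Jensen's inequality. $\square$

To bound the first sum on the right of (10) from below, we introduce two observations used only in the analysis:

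$$o_t'=C\tilde x_t+v_t',\qquad o_t''=C\tilde x_t+v_t''.$$

The new noises are standard Gaussian and independent of everything else. Put $O_t=(o_t,o_t',o_t'')$ and $\kappa_t=I(O_t;s^{t-1}\mid O^{t-1})$.

Identity (10) also holds with $O$ in place of $o$. We have $h(s^T\mid O^T)\ge(T+1)h(\ln\theta_0)$ and $h(s_t\mid O^t,s^{t-1})\le h(s_t\mid o^t)$. Lemma 6 therefore gives

$$\frac1{T+1}\sum_{t=0}^T\kappa_t\le\tfrac12\ln(V_0+\pi^2/6).\tag{11}$$

Fix $t$ and define

$$\bar o_t=\tfrac12(o_t+o_t'),\quad\mathcal G=(O^{t-1},\bar o_t),\quad\mathcal H=(\mathcal G,s^{t-1}),\quad\zeta=C\tilde x_t-\mathbb E[C\tilde x_t\mid\mathcal G].$$

The residual $\zeta\sim\mathcal N(0,M)$ is independent of $\mathcal G$, and $M\preceq I/2$. Put $\mu^2=\operatorname{Tr}M$. We claim that

$$\mu^2\ge V_0/3.\tag{12}$$

Indeed, conditioning on all of $O^t$ can only reduce the error covariance. So can dividing the covariances of $\tilde x_0$ and of the $w_j$ by three. Three observations amount to one with noise covariance $I/3$, so after both changes the state error covariance is exactly $P/3$.

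Draw $\zeta^*$ from the conditional law of $\zeta$ given $\mathcal H$, conditionally independently of everything else. The next lemma shows that $s^{t-1}$ leaves this conditional law spread out.

**Lemma 7.** $\mathbb P[\|\zeta-\zeta^*\|<\mu/2]\le4(8\kappa_t+6)/\mu^2$.

*Proof:* The vector $\eta=\zeta+v_t''=o_t''-\mathbb E[C\tilde x_t\mid\mathcal G]$ is independent of $\mathcal G$. Let $u=\zeta^*/\|\zeta^*\|$. Data processing and the chain rule give

$$I(\eta;u)\le I(\eta;\mathcal H)=I(o_t'';s^{t-1}\mid\mathcal G)\le\kappa_t .$$

Under the product of the marginals of $\eta$ and $u$, the variable $u^{\mathrm T}\eta$ is, given $u$, centered Gaussian with variance at most $3/2$. So $\exp((u^{\mathrm T}\eta)^2/4)$ has mean at most $2$ under that law. The Donsker–Varadhan inequality gives $\mathbb E(u^{\mathrm T}\eta)^2\le4\kappa_t+4\ln2$. As $v_t''$ is independent of $(\zeta,u)$,

$$\mathbb E(u^{\mathrm T}\zeta)^2=\mathbb E(u^{\mathrm T}\eta)^2-1\le4\kappa_t+2.$$

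Since $\zeta^*\sim\mathcal N(0,M)$, we also have

$$\mathbb E(\|\zeta^*\|-\mu)^2\le\frac{\operatorname{Var}\|\zeta^*\|^2}{\mu^2}=\frac{2\operatorname{Tr}M^2}{\mu^2}\le1.$$

Thus $\chi=\mu-\|\zeta^*\|+u^{\mathrm T}\zeta$ satisfies $\mathbb E\chi^2\le8\kappa_t+6$. Finally, $\|\zeta-\zeta^*\|\ge u^{\mathrm T}(\zeta^*-\zeta)=\mu-\chi$, and Markov's inequality finishes the proof. $\square$

**Lemma 8.** For every $T$, $\ \frac1{T+1}\sum_{t=0}^Th(s_t\mid o^t,s^{t-1})\ge\ln(\sigma/6.25)$.

*Proof:* The vector $\alpha=o_t-\bar o_t=(v_t-v_t')/2\sim\mathcal N(0,I/2)$ is independent of $(\mathcal H,\zeta,\zeta^*)$. The pair $(\mathcal H,\alpha)$ determines $(o^t,s^{t-1})$. Let $\pi_t$ be the conditional density of $s_t$ given $(\mathcal H,\alpha)$, and put $c_t=\mathbb E\int\pi_t^2$. By Jensen's inequality,

$$h(s_t\mid o^t,s^{t-1})\ge h(s_t\mid\mathcal H,\alpha)\ge-\ln c_t .$$

Write $v_t=\alpha+\bar c-\zeta$, where $\bar c=\bar o_t-\mathbb E[C\tilde x_t\mid\mathcal G]$, and set $v^*=\alpha+\bar c-\zeta^*$. Given $(\mathcal H,\alpha)$, the vectors $v_t$ and $v^*$ are IID. The difference of two independent copies of $\ln\theta_t$ has the logistic density $\psi\le1/4$. So (5) gives

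$$c_t=\mathbb E\,\psi\big(\tfrac12\|v_t\|^2-\tfrac12\|v^*\|^2\big).$$

Given $(\mathcal H,\zeta,\zeta^*)$, the argument of $\psi$ is affine in $\alpha$. It is therefore Gaussian, with variance $\|\zeta-\zeta^*\|^2/2$. By Lemma 7, (12) and $\sqrt{V_0}=\sigma-1$,

$$c_t\le\mathbb E\min\Big\{\frac14,\frac1{\sqrt\pi\,\|\zeta-\zeta^*\|}\Big\}\le\min\Big\{\frac14,\ \frac2{\sigma-1}+\frac{24\kappa_t+18}{(\sigma-1)^2}\Big\}.$$

Let $c$ be the average of $c_0,\dots,c_T$. If $\sigma\le25$, then $\sigma c\le6.25$. If $\sigma>25$, the right side of (11) is at most $\ln\sigma$, and so

$$\sigma c\le\frac{\sigma}{\sigma-1}\Big(2+\frac{24\ln\sigma+18}{\sigma-1}\Big).$$

This expression decreases in $\sigma$ and is below $6.22$ at $\sigma=25$. Convexity of $-\ln$ completes the proof. $\square$

*Proof of Lemma 3:* By stationarity $I_k$ is nondecreasing, and $I_k\le I(y_k;e_k)=R$. Its limit is therefore its Cesàro limit. Divide (10) by $T+1$, and use Lemma 8 together with $h(s^T\mid o^T)\le\sum_th(s_t\mid o^T)$. Lemmas 6 and 1 give

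$$\lim_kI_k\ge\ln\frac{\sigma}{6.25}-\tfrac12\ln\big(2\pi e(V+\pi^2/6)\big).$$

The claim follows because $\ln6.25+\frac12\ln2\pi e<3.26$. $\square$

## V. A Converse

Define

$$\Xi=A^{\mathrm T}W^{-1}A,\qquad\Gamma=(\Lambda+2W^{-1}+2\Xi)^{-1},\qquad V_-=\frac{(\operatorname{Tr}\Lambda\Gamma)^2}{\operatorname{Tr}P^{-1}\Gamma}.$$

**Theorem 9.** In addition to the assumptions of Section II, let $(A,Q^{1/2})$ be detectable. Then

$$\mathcal L(\gamma)\ge\mathcal R(\gamma)+\tfrac12\log_2(1+V_-)-4.5.$$

The bound also holds if the prefix-free set may depend on time, past words and the dither.

The proof needs two lemmas.

**Lemma 10** (cf. [15])**.** Let $x$ be Gaussian with covariance $\Gamma$, and let $g$ be a polynomial of degree at most two. For measurable $\psi\ge0$,

$$\mathbb E\big[\psi(g(x))\,\|\nabla g(x)\|_\Gamma\big]\le\int_{\mathbb R}\psi .$$

*Proof:* We may take $x$ standard. Let $x'$ be an independent copy and put $\tilde g(\omega)=g(x\cos\omega+x'\sin\omega)$. This trigonometric polynomial is either constant or takes each value at most four times on $[0,2\pi)$. Hence $\int_0^{2\pi}\psi(\tilde g)|\tilde g'|\,d\omega\le4\int\psi$. The left side has expectation $2\pi\sqrt{2/\pi}\;\mathbb E[\psi(g)\|\nabla g\|]$, and $2\pi\sqrt{2/\pi}>4$. $\square$

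The tangent of $f$ at $P$ is

$$\bar f(\Sigma)=R+\tfrac12\operatorname{Tr}P_+^{-1}(A\Sigma A^{\mathrm T}+W)-\tfrac12\operatorname{Tr}P^{-1}\Sigma .$$

By first-order optimality, $\bar f\ge R$ on the closure of the feasible set of (2). Put $\delta=f-\bar f$.

**Lemma 11.** The function $\bar f$ is nonincreasing in the semidefinite order. For every $\Sigma\succ0$, we have $\delta(\Sigma)\ge0$ and

$$\sqrt{V_-}\le\sqrt{\operatorname{Tr}\Gamma\Lambda\Sigma\Lambda}+\sqrt{2\delta(\Sigma)}.$$

*Proof:* Choose coordinates with $P=I$, and let $Y=(I+\Xi)^{-1}$. Then $\Lambda\preceq I$. Also $\Gamma\preceq Y$, because $W^{-1}\succeq P_+^{-1}$. Up to a constant, $f(\Sigma)=\frac12\ln\det(\Sigma^{-1}+\Xi)$. So $\bar f$ has gradient $-Y/2\preceq0$, and

$$2\delta(\Sigma)=\operatorname{Tr}\ln\big(Y^{1/2}\Sigma^{-1}Y^{1/2}+I-Y\big)+\operatorname{Tr}Y(\Sigma-I).$$

Jensen's operator inequality [17] gives $\ln(Y^{1/2}ZY^{1/2}+I-Y)\succeq Y^{1/2}(\ln Z)Y^{1/2}$ for $Z\succ0$ and $0\preceq Y\preceq I$. Let $X=\Sigma^{1/2}$. Since $x-1-\ln x\ge(\sqrt x-1)^2$,

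$$2\delta(\Sigma)\ge\operatorname{Tr}Y(\Sigma-I-\ln\Sigma)\ge\operatorname{Tr}\Gamma(X-I)^2 .$$

By the Cauchy–Schwarz inequality and $\Lambda^2\preceq I$,

$$\begin{aligned}\operatorname{Tr}\Gamma\Lambda&=\operatorname{Tr}\big[\Gamma^{1/2}\cdot\Gamma^{1/2}\Lambda X\big]+\operatorname{Tr}\big[\Gamma^{1/2}\Lambda\cdot(I-X)\Gamma^{1/2}\big]\\&\le\sqrt{\operatorname{Tr}\Gamma}\,\Big(\sqrt{\operatorname{Tr}\Gamma\Lambda\Sigma\Lambda}+\sqrt{2\delta(\Sigma)}\Big).\qquad\square\end{aligned}$$

*Proof of Theorem 9:* Take a policy with cost at most $\gamma$ and finite rate, and write its rate in nats as $R+\mathcal E$. We bound the excess $\mathcal E$ in two ways and then combine them.

*Step 1: reduction to estimation.* Let $\Omega$ consist of $x_0$, the whole dither, and independent variables realizing all private randomization. All information quantities and conditional laws below are also conditioned on $\Omega$. Kraft's inequality gives $\limsup_TH(a^T)/T\le R+\mathcal E$, under either form of the prefix constraint.

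Now let $\tilde x_0=0$ and $\tilde x_{t+1}=A\tilde x_t+w_t$. Given $\Omega$, the difference $x_t-\tilde x_t$ is a function of $a^{t-1}$, and $a_t$ is a function of $\tilde x^t$. Put $\hat x_t=\mathbb E[\tilde x_t\mid a^t]$, and let $\Sigma_t$ be the unconditional covariance of $\tilde x_t-\hat x_t$. Then $\Sigma_0=0$ and $\Sigma_t\preceq A\Sigma_{t-1}A^{\mathrm T}+W$.

Choose $L$ with $A-LQ^{1/2}$ stable, and write

$$x_{t+1}=(A-LQ^{1/2})x_t+LQ^{1/2}x_t+Bu_t+w_t .$$

Finite cost then implies that $\mathbb E\|x_t\|^2$ has bounded time averages. We let $T\to\infty$ along a sequence on which $\mathbb E\|x_T\|^2+\mathbb E\|x_{T+1}\|^2$ is bounded and $\frac1T\sum_{t=1}^T\Sigma_t$ converges.

The $t$-th term of the last sum in (1) is at least $\operatorname{Tr}\Theta\Sigma_t$. The limit of the averages therefore lies in the closure of the feasible set of (2), and

$$\lim\frac1T\sum_{t=1}^T\bar f(\Sigma_t)\ge R.\tag{13}$$

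Define the quadratic function

$$\iota_t(x)=\ln\frac{N(x;\hat x_t,P)}{N(x;A\hat x_{t-1},P_+)}.$$

It is determined by $a^t$ and has Hessian $-\Lambda$. Direct evaluation gives

$$\sum_{t=1}^T\mathbb E\iota_t(\tilde x_t)=\sum_{t=1}^T\bar f(\Sigma_t)+O(1).\tag{14}$$

Put $\varrho=\frac12\sqrt{V_-}$, and let $\beta_t$ be the indicator of $\|\nabla\iota_t(\tilde x_t)\|_\Gamma<\varrho$. Passing to a further subsequence, assume $\frac1T\sum_{t=1}^T\mathbb E\beta_t\to\bar\beta$.

*Step 2: small gradients cost rate.* Let $\tilde\Sigma_t=\operatorname{Cov}(\tilde x_t\mid a^t,\beta_t)$, so that $\mathbb E\tilde\Sigma_t\preceq\Sigma_t$. The noise $w_t$ is independent of $(\tilde x_t,a^t,\beta_t)$. Gaussian laws maximize conditional entropy for a given joint covariance, so

$$\begin{aligned}h(\tilde x_{t+1}\mid a^t)-h(\tilde x_t\mid a^t)&=h(w_t)-h(\tilde x_t\mid\tilde x_{t+1},a^t)\\&\ge h(w_t)-h(\tilde x_t\mid\tilde x_{t+1},a^t,\beta_t)-\ln2\\&\ge\mathbb Ef(\tilde\Sigma_t)-\ln2 .\end{aligned}$$

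Given $a^t$, the gradient $\nabla\iota_t(\tilde x_t)$ is $-\Lambda\tilde x_t$ plus a constant. On $\{\beta_t=1\}$ we thus have $\operatorname{Tr}\Gamma\Lambda\tilde\Sigma_t\Lambda\le\varrho^2$, and Lemma 11 gives $\delta(\tilde\Sigma_t)\ge\varrho^2/2$. Hence

$$\mathbb Ef(\tilde\Sigma_t)\ge\bar f(\Sigma_t)+\tfrac12\varrho^2\,\mathbb E\beta_t .$$

Now $H(a^T)\ge\sum_{t=1}^T[h(\tilde x_t\mid a^{t-1})-h(\tilde x_t\mid a^t)]$. Regrouping this sum leaves the boundary term $h(\tilde x_1)-h(\tilde x_{T+1}\mid a^T)$, which is bounded below along our sequence. By (13),

$$\mathcal E+\ln2\ge\tfrac12\bar\beta\varrho^2.\tag{15}$$

If $V_-\le4$, this already proves the theorem. Assume from now on that $V_->4$, so that $\varrho>1$.

*Step 3: large gradients also cost rate.* Split $w_t=w_t'+w_t''$ into independent $\mathcal N(0,W/2)$ parts. Let $\xi_t=A\tilde x_t+w_t'$ and $\xi=\xi^T$. Given $\xi$, the states $\tilde x_1,\dots,\tilde x_T$ are independent and Gaussian, with precision $2W^{-1}+2\Xi$. Call their conditional densities $\varphi_t$, and put $\Upsilon_t=\ln\int e^{\iota_t}\varphi_t$.

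For each *fixed* word sequence,

$$\mathbb E\exp\sum_{t=1}^T\Upsilon_t=\mathbb E\exp\sum_{t=1}^T\iota_t(\tilde x_t)\le c_0:=\sqrt{\det P_+/\det W}.$$

To see the inequality, bound the density of $\tilde x_1$ by $c_0N(\cdot\,;0,P_+)$. Multiplication by $e^{\iota_t}$ turns $N(\cdot\,;A\hat x_{t-1},P_+)$ into $N(\cdot\,;\hat x_t,P)$. The dynamics then turn this into $N(\cdot\,;A\hat x_t,P_+)$, and the argument repeats.

The Donsker–Varadhan inequality now gives $I(a^T;\xi)\ge\sum_t\mathbb E\Upsilon_t-\ln c_0$.

Let $\pi_t$ be the probability of the realized word $a_t$ given $(\tilde x^{t-1},\xi)$. Since $\tilde x^{t-1}$ determines $a^{t-1}$, we have $H(a^T\mid\xi)\ge-\sum_t\mathbb E\ln\pi_t$. With $g_t(x)=\Upsilon_t-\iota_t(x)-\ln\pi_t$, these two bounds add to

$$H(a^T)\ge\sum_{t=1}^T\mathbb E\big[\iota_t(\tilde x_t)+g_t(\tilde x_t)\big]-\ln c_0.\tag{16}$$

Given $(\tilde x^{t-1},\xi,a_t)$, the density of $\tilde x_t$ is at most

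$$\varphi_t/\pi_t=e^{g_t}\cdot\varphi_te^{\iota_t-\Upsilon_t}.$$

The last factor, $\varphi_te^{\iota_t-\Upsilon_t}$, is a Gaussian density with covariance $\Gamma$. It follows that $\mathbb P[g_t\le c]\le e^c$ for every $c$. Lemma 10 with $\psi(u)=e^u1_{u\le c}$ also gives $\mathbb P[g_t\le c,\ \beta_t=0]\le e^c/\varrho$. Use the first bound for $c\le0$ and the second for $c>0$:

$$\mathbb Eg_t\ge\ln\varrho-\int_{-\infty}^{\ln\varrho}\mathbb P[g_t\le c]\,dc\ge(1-\mathbb E\beta_t)\ln\varrho-2 .$$

Together with (13), (14) and (16), this yields

$$\mathcal E\ge(1-\bar\beta)\ln\varrho-2.\tag{17}$$

*Step 4: combination.* Either $\mathcal E+\ln2\ge\ln\varrho$, or (15) gives $\bar\beta\ln\varrho\le2(\ln\varrho)^2/\varrho^2\le2/e^2$. In the latter case apply (17). Either way $\mathcal E\ge\ln\varrho-2.28$. Since $V_->4$, we obtain $\mathcal E\ge\frac12\ln(1+V_-)-3.09$, and $3.09$ nats is less than $4.5$ bits. $\square$

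**Corollary 12.** Under the assumptions of Theorem 9, let $0<\epsilon<1$ and suppose that one of the following holds.

(a) The plant is uniformly expanding: $\|x\|_{W^{-1}}\le(1-\epsilon)\|Ax\|_{W^{-1}}$ for all $x$.

(b) $(zI-A)^*W^{-1}(zI-A)\succeq\epsilon(W^{-1}+\Xi)$ for all $|z|=1$, and $P\preceq(1-\epsilon)P_+$.

Then

$$-6-\tfrac32\log_2\tfrac1\epsilon\ \le\ \mathcal L(\gamma)-\mathcal R(\gamma)-\tfrac12\log_2(1+V)\ \le\ 10 .$$

*Proof:* By Theorems 4 and 9, it suffices to show that $V_-\ge\epsilon^3V/8$. Let $\nu=\operatorname{Tr}\Lambda\Gamma$.

In case (b), (3) gives $V\le2\nu/\epsilon$. Also $\Lambda\succeq\epsilon P^{-1}$, so $V_-\ge\epsilon\nu$.

In case (a), $W^{-1}\preceq(1-\epsilon)\Xi$. Therefore $(\Lambda+\Xi)^{-1}\preceq4\Gamma\preceq W$. The triangle inequality gives $(zI-A)^*W^{-1}(zI-A)\succeq\epsilon^2\Xi$, so $V\le4\nu/\epsilon^2$.

With $Z=W^{-1/2}AP^{1/2}$, the matrices $(I+ZZ^{\mathrm T})^{-1}$ and $(I+Z^{\mathrm T}Z)^{-1}$ have the same trace. Hence

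$$\operatorname{Tr}WP_+^{-1}=\operatorname{Tr}\big[(P_+^{-1}+\Lambda)(P^{-1}+\Xi)^{-1}\big]\le(1-\epsilon)\operatorname{Tr}WP_+^{-1}+4\nu .$$

It follows that $\operatorname{Tr}P^{-1}\Gamma\le\nu+\frac14\operatorname{Tr}WP_+^{-1}\le2\nu/\epsilon$. Thus $V_-\ge\epsilon\nu/2\ge\epsilon^3V/8$. $\square$

As an example, take $A=2I$ and $B=Q=\Phi=W=I$. Convexity and symmetry give $P=pI$, where $p=D/\operatorname{Tr}\Theta$. Then $\Lambda=\lambda I$ with $\lambda=(3p+1)/(p(4p+1))$, and

$$V_0=m\lambda p\ge\frac{3m}4,\qquad\frac m{1+12p}\le V=\frac{m\lambda}{\sqrt{(\lambda+1)(\lambda+9)}}\le\frac m{1+p}.$$

Case (a) applies with $\epsilon=1/2$. So, with an absolute constant valid for all $m$ and $p$,

$$\mathcal L(\gamma)=\mathcal R(\gamma)+\tfrac12\log_2\Big(1+\frac m{1+p}\Big)+O(1).$$

For $p\ge m$, our overhead is at most $10.5$ bits. The overheads from [1], from [8], and from stepwise use of [11] grow like $m$, $\log_2m$ and $\frac12\log_2m$, respectively.

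## VI. Conclusion

One fixed prefix-free code attains the directed information bound within $\frac12\log_2(1+V)+10$ bits, where $V$ is a smoothing error variance controlled by the rate in excess of the stabilization limit. For the plants of Corollary 12, no policy improves on this by more than a constant depending only on $\epsilon$, even with time-varying codes.

Several limitations remain. The upper and lower bounds need not match outside those two classes. The constants are not optimized. The second bound of Theorem 4 is below that of the main theorem of [1] for every $m\ge4$, but scalar quantizers retain smaller constants in the lowest dimensions, and (7) overtakes the second bound only when $V_0$ is in the thousands. Finally, the register length depends on the plant, and we give no efficient algorithm for the Poisson search or for evaluating $p_k$.

## References

[1] T. C. Cuvelier, T. Tanaka, and R. W. Heath, Jr., "Time-invariant prefix-free source coding for MIMO LQG control," arXiv:2207.12614, 2022.

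[2] T. C. Cuvelier, T. Tanaka, and R. W. Heath, Jr., "Time-invariant prefix coding for LQG control," arXiv:2204.00588, 2022.

[3] E. I. Silva, M. S. Derpich, and J. Østergaard, "A framework for control system design subject to average data-rate constraints," *IEEE Trans. Autom. Control*, 2011.

[4] T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," *IEEE Trans. Autom. Control*, 2018.

[5] T. Tanaka, K. H. Johansson, T. Oechtering, H. Sandberg, and M. Skoglund, "Rate of prefix-free codes in LQG control systems," in *Proc. IEEE ISIT*, 2016.

[6] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, 2019.

[7] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, 2004.

[8] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

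[9] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[10] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[11] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[12] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," in *Proc. IEEE ISIT*, 2024.

[13] G. Flamich, S. M. Sriramu, and A. B. Wagner, "The redundancy of non-singular channel simulation," arXiv:2501.14053, 2025.

[14] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

[15] D. M. Kane, "The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions," *Comput. Complexity*, 2011.

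[16] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[17] F. Hansen and G. K. Pedersen, "Jensen's operator inequality," *Bull. London Math. Soc.*, 2003.
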